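\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\diag}{\mathrm{diag}}
\renewcommand{\d}{\mathrm{d}}
\title{Fractional Power Laws of Bayesian Generalization Error\\ in Non-Negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known bounds on the Bayesian generalization error of non-negative matrix factorization (NMF) assume that the inner dimension of the model is at least the non-negative rank of the true matrix. We ask which learning curves are possible when it is smaller. For Gaussian noise, we prove that the expected generalization error approaches its limit at an exact order $n^{-\gamma}$, where $n$ is the sample size and $\gamma$ is a rational number in $[1/2,1]$. If $\gamma<1$, the limit is approached from below. Every rational number in this interval occurs, for strictly positive true factors and a model that is only one component short. Without non-negativity, only $1/2$ and $1$ occur. For almost every true matrix $\gamma=1$, but the coefficient of $1/n$ can be nearly twice that of a regular model.
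\end{abstract}

\section{Introduction}

Non-negative matrix factorization (NMF) \cite{Paatero,Lee,Cemgil} describes an $M\times N$ matrix as a sum of $H$ non-negative terms of rank one. As a statistical model it is singular. Hayashi and Watanabe \cite{HW} proved that, if the true matrix has a minimal positive factorization with $H_0\leqq H$ terms, then the expected Bayesian generalization error is $\lambda/n+o(1/n)$, where
\begin{equation}\label{HWbound}
\lambda\leqq\frac12\left[(H-H_0)\min\{M,N\}+H_0(M+N-1)\right].
\end{equation}
In particular $\lambda$ is less than $d/2$, the value for a regular model with $d=H(M+N)$ parameters. The bound was tightened in \cite{HW2} and extended to gamma priors in \cite{Hayashi}. Recently Hayashi, Maeda and Esaki \cite{HME} replaced $M+N-1$ by $M+N-H_0$.

All of these results assume $H\geqq H_0$. However, NMF is usually used to summarize a matrix by a few terms. Moreover, as the comparison with reduced rank regression in \cite{HW} points out, $H_0$ can exceed the usual rank, so that even $H$ equal to the rank may be too small. What does the learning curve look like when $H<H_0$?

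The general theory gives a partial answer. When the true distribution is not realizable, the law $\lambda/n$ for the excess error still holds under a renormalizability condition \cite{Watanabe2010,Watanabe2018}. Watanabe \cite{Watanabe2010} also constructed a model that violates the condition and has order $n^{-2/3}$. Nagayasu and Watanabe \cite{NW} found the order $n^{-1/2}$ when there are several optimal distributions. To our knowledge, no law covering all the remaining cases has been given, and it has not been asked which cases arise in NMF.

In this paper, we determine the set of possible orders. It consists of the powers $n^{-\gamma}$ with $\gamma\in\mathbb{Q}\cap[1/2,1]$. For every true matrix, we express $\gamma$ and the leading coefficient by the geometry of its best approximations. Fractional powers appear already for small matrices. For example, we show that
\begin{equation}\label{example}
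C=\begin{pmatrix}3&0&1&1\\0&3&1&1\\1&1&2&1\\1&1&1&2\end{pmatrix},\ H=3
\quad\Longrightarrow\quad
\E[G]=\frac12-\frac{\Gamma(7/6)}{\sqrt{\pi}\,n^{2/3}}+o\left(\frac1{n^{2/3}}\right),
\end{equation}
where $C$ is the true matrix and $G$ is the generalization error.

Two other lines of work are related. Our formula for $\gamma$ is the one that appears in upper bounds for empirical risk minimization under margin and Bernstein conditions \cite{Tsybakov,BM}. Here it gives an exact asymptotic form for Bayesian prediction, with a negative coefficient. On the geometric side, sets of exact non-negative factorizations have been studied as spaces of sandwiched simplices \cite{MSS} and by rigidity theory \cite{KK}, and they are known to be universal \cite{Shitov}. We use the viewpoint of \cite{MSS,KK}. In particular, we borrow from Krone and Kubjas \cite{KK} the device of making a locally unique factorization globally unique by adding positive rows and columns.

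The paper is organized as follows. Section 2 gives the framework and states the Main Theorem. Section 3 prepares four lemmas, and Section 4 contains the proofs of the theorems. Section 5 discusses consequences and examples.

\section{Framework and Main Result}

\subsection{Framework of Bayesian Learning}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm, $\one$ for a vector of ones, and $J=\one\one^\top$. Inequalities between matrices are entrywise. The relation $f\asymp g$ means that $f=O(g)$ and $g=O(f)$.

Let $C\neq O$ be a non-negative $M\times N$ matrix with non-negative rank $H_0$. The true distribution and the learning machine are the normal distributions on $\R^{M\times N}$ given by
\[
q(W)\propto\exp\left(-\tfrac12\|W-C\|^2\right),\qquad
p(W|X,Y)\propto\exp\left(-\tfrac12\|W-XY\|^2\right).
\]
The parameter $\theta=(X,Y)$ ranges over $\Theta=[0,L]^{M\times H}\times[0,L]^{H\times N}$, where $L^2>\|C\|$. The prior density $\varphi$ is smooth and positive on $\Theta$. For independent observations $W_1,\ldots,W_n$ from $q$, let $p(W|W^n)$ be the posterior mean of $p(W|\theta)$. The generalization error is
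\[
G=\int q(W)\log\frac{q(W)}{p(W|W^n)}\,\d W .
\]

Let $\cM_H$ be the set of $M\times N$ matrices of non-negative rank at most $H$. It is a closed semialgebraic cone. A point $D$ of $\cM_H$ nearest to $C$ is called a \emph{best approximation}. We fix one and put
\[
G_\infty=\tfrac12\|D-C\|^2,\qquad K(Z)=\tfrac12\|Z-C\|^2-G_\infty .
\]
We have $D\neq O$, $\langle C-D,D\rangle=0$, and $\|D\|\leqq\|C\|$. Every $Z\in\cM_H$ with $\|Z\|\leqq L^2$ has a factorization in $\Theta$: rescale each term so that its two vectors have the same largest entry. Hence the image of $\Theta$ agrees with $\cM_H$ near every best approximation.

Let $-\lambda$ be the largest pole of $\int_\Theta K(XY)^z\varphi(\theta)\d\theta$. The number $\lambda$ is the real log canonical threshold (RLCT). The volume of $\{\theta\in\Theta\mid K(XY)\leqq\varepsilon\}$ has order $\varepsilon^\lambda$ up to a power of $\log(1/\varepsilon)$ \cite{Watanabe2009}.

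The logarithm of the ratio of the normal densities with means $D$ and $XY$ is
\begin{equation}\label{ratio}
K(XY)-\langle W-C,XY-D\rangle .
\end{equation}
It is a polynomial in $\theta$, with mean $K(XY)$ and variance $\|XY-D\|^2$. For our model, Watanabe's theorem on log density ratios of relatively finite variance \cite{Watanabe2010,Watanabe2018} therefore reads as follows: if $\|XY-D\|^2=O(K(XY))$ on $\Theta$, then
\begin{equation}\label{standard}
\E[G]=G_\infty+\frac{\lambda}{n}+o\left(\frac1n\right).
\end{equation}

\subsection{Main Theorem}

Suppose that the best approximation is unique. The function
\[
s\longmapsto\min\{K(Z)\mid Z\in\cM_H,\ \|Z-D\|=s\}\qquad(s>0)
\]
is positive and semialgebraic. By its Puiseux expansion \cite{BCR}, it has exact order $s^\kappa$ as $s\to0$ for some rational number $\kappa$. Since $K((1-t)D)=t^2\|D\|^2/2$, we have $\kappa\geqq2$.

\begin{defi}[{\bf Learning Exponent}]
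The learning exponent of $(C,H)$ is
\[
\gamma=\frac{\kappa}{2\kappa-2}
\]
if the best approximation is unique, and $\gamma=1/2$ otherwise. Thus $\gamma\in\mathbb{Q}\cap[1/2,1]$.
\end{defi}

\begin{thm}[{\bf Main Theorem}]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[{\rm(1)}] If $\gamma=1$, then $(\ref{standard})$ holds. If $\gamma<1$, then there is a constant $\mu>0$, independent of the prior, such that
\[
\E[G]=G_\infty-\frac{(1-\gamma)\mu}{n^\gamma}+o\left(\frac1{n^\gamma}\right).
\]
\item[{\rm(2)}] Every rational number in $[1/2,1]$ is the learning exponent of some $(C,H)$. One can take $C=AB$, where $A$ and $B$ are strictly positive and have inner dimension $H_0=\mathrm{rank}\,C=H+1$.
\end{enumerate}
\end{thm}

The constant $\mu$ is the Gaussian integral in Lemma \ref{lem:psi}. The next theorem describes the typical case. There the order $1/n$ remains valid, but the inequality $\lambda<d/2$ can fail.

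\begin{thm}\label{thm:generic}
\leavevmode
\begin{enumerate}
\item[{\rm(1)}] For fixed $M,N,H$, we have $\gamma=1$ for all $C$ outside an algebraic hypersurface of $\R^{M\times N}$. For every $C$, we have $\lambda\leqq H(M+N-1)$.
\item[{\rm(2)}] Let $M>H\geqq2$ and $N=H+1$. There is a non-empty open set of strictly positive matrices $C$ on which $H_0=H+1$, $\gamma=1$, and
\[
\lambda\geqq(M-H)\left(H-\tfrac12\right).
\]
\end{enumerate}
In particular, the supremum of $\lambda/(d/2)$ over all sizes and all true matrices with $\gamma=1$ is $2$.
\end{thm}

\section{Preparation}

The first lemma is used for part (1) of the Main Theorem. For $\xi\in\R^{M\times N}$, put
\[
\psi(\xi)=\max_{\theta\in\Theta}\left\{\langle\xi,XY-D\rangle-K(XY)\right\}.
\]
This function is non-negative, convex and semialgebraic. Let $\Xi$ be an $M\times N$ matrix of independent standard normal variables.

\begin{lem}\label{lem:psi}
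We have $\psi(\xi)=O(\|\xi\|^{2\gamma})$ on $\R^{M\times N}$. The limit
\[
\psi_0(\xi)=\lim_{t\to+0}t^{-2\gamma}\psi(t\xi)
\]
exists for every $\xi$, and $\mu=\E[\psi_0(\Xi)]$ is finite and positive.
\end{lem}

\begin{proof}
If $D$ is unique, compactness gives $c>0$ with $K(XY)\geqq c\|XY-D\|^\kappa$ on $\Theta$. Hence $\psi(\xi)\leqq\max_{s\geqq0}(\|\xi\|s-cs^\kappa)=O(\|\xi\|^{2\gamma})$, because $2\gamma=\kappa/(\kappa-1)$. If $D$ is not unique, $\psi(\xi)=O(\|\xi\|)$ because $\Theta$ is bounded.

Thus $t^{-2\gamma}\psi(t\xi)$ is a bounded semialgebraic function of $t$, and it has a limit as $t\to+0$. By convexity in $\xi$, the convergence is locally uniform \cite[Theorem 10.8]{Rockafellar}. The limit $\psi_0$ is continuous and non-negative, so it remains to show that $\psi_0\neq0$.

If $D'\neq D$ is another best approximation, then $\psi_0(D'-D)\geqq\|D'-D\|^2$. If $D$ is unique, take $Z_s\in\cM_H$ with $\|Z_s-D\|=s$ and $K(Z_s)\leqq c's^\kappa$ for small $s$. For the unit vector $\xi=(Z_s-D)/s$ and $t=2c's^{\kappa-1}$, we get $\psi(t\xi)\geqq c's^\kappa\asymp t^{2\gamma}$. By uniform convergence, $\psi_0$ is not identically zero on the unit sphere.
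\end{proof}

For small $\xi$, the maximum defining $\psi(\xi)$ is attained at a point of $\cM_H$ nearest to $C+\xi$. Hence $\mu$ does not depend on $L$ either.

The next two lemmas are standard, and we include proofs for completeness. The first is a quantitative form of the Eckart--Young theorem.

\begin{lem}\label{lem:EY}
Let $\sigma_1\geqq\sigma_2\geqq\cdots$ be the singular values of $C$, with $\sigma_H>0$. Let $\cO$ be the set of real matrices of rank at most $H$ nearest to $C$. For $Z$ of rank at most $H$ near $\cO$,
\[
\|Z-C\|^2-\sum_{i>H}\sigma_i^2\asymp\dist(Z,\cO)^2 .
\]
\end{lem}

\begin{proof}
Denote the left side by $\varepsilon^2$. It is a smooth function on the manifold of matrices of rank $H$, and it attains its minimum $0$ on the compact subset $\cO$. This gives $\varepsilon=O(\dist(Z,\cO))$.

Conversely, let $\Pi$ be an orthogonal projection of rank $H$ with $Z=Z\Pi$. Let $v_i$ be an orthonormal eigenbasis of $C^\top C$ with eigenvalues $\sigma_i^2$. Since $\sum_i\|\Pi v_i\|^2=H$,
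\[
\varepsilon^2=\|Z-C\Pi\|^2+\sum_{i\leqq H}(\sigma_i^2-\sigma_H^2)\|(I-\Pi)v_i\|^2+\sum_{i>H}(\sigma_H^2-\sigma_i^2)\|\Pi v_i\|^2 .
\]
Split $\R^N$ according to whether $\sigma_i$ is larger than, equal to, or smaller than $\sigma_H$. Then $\Pi=\diag(I,\Pi_1,O)+O(\varepsilon)$ with $\Pi_1$ symmetric, and the eigenvalues of $\Pi_1$ are within $O(\varepsilon)$ of $\{0,1\}$. Rounding them gives a projection $\Pi'=\Pi+O(\varepsilon)$ of rank $H$. By the same identity $C\Pi'\in\cO$, and $Z=C\Pi'+O(\varepsilon)$.
\end{proof}

\begin{lem}\label{lem:id}
For every $\eta>0$ there is $\delta>0$ with the following property. If $X,Y$ are non-negative $H\times H$ matrices and $\|XY-I\|\leqq\delta$, then $\|X-I\|\leqq\eta$ and $\|Y-I\|\leqq\eta$ after the terms are permuted and rescaled.
\end{lem}

\begin{proof}
For small $\delta$ the matrix $X$ is invertible, so we can normalize its column sums to one. Then $Y$ has the same column sums as $XY$, and the pair is bounded. A limit of such pairs as $\delta\to0$ consists of two non-negative matrices that are inverse to each other and have column sums one. They are permutation matrices.
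\end{proof}

The last lemma is the source of the fractional powers. Fix integers $2\leqq a<b$ with $b$ even, and put $H=2b+6$. We index the coordinates of $\R^H$ by $\mathbb{Z}/H\mathbb{Z}$, with unit vectors $e_k$. Define the circulant matrix $\Omega$ by $\Omega_{lk}=\omega_{k-l}$, where
\[
\omega_0=0,\qquad\omega_{2b}=\tfrac12,\qquad\omega_{2b+2}=\tfrac52,\qquad\omega_j=1\ \text{ otherwise}.
\]
Its row and column sums are $H$. Put $z=H^{-1/2}((-1)^k)_k$ and $u=e_{2a}+e_{2a+1}$. Then
\begin{equation}\label{kernel}
\Omega z=0,\qquad\one^\top z=u^\top z=0 .
\end{equation}
For an invertible matrix $T$, put
\[
c_k(T)=\sum_l\Omega_{lk}T_{lk},\qquad r_l(T)=\sum_k\Omega_{lk}(T^{-1})_{lk}.
\]

Let $S$ have the entries $S_{l,l+1}=1$ and $S_{l,l+2}=-1$, and zeros elsewhere. Put $T_t=I-tS$, so that $T_t^{-1}=\sum_i t^iS^i$ for small $t$. For $i\leqq b$ and $0\leqq j<H$, the entry $(S^i)_{l,l+j}$ is the coefficient of $x^j$ in $(x-x^2)^i$. If $i\geqq1$, these coefficients sum to zero, they vanish unless $i\leqq j\leqq2i$, and the last one is $(-1)^i$. Therefore
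\begin{equation}\label{curve}
\begin{gathered}
c_k(T_t)=0,\qquad r_l(T_t)=-\tfrac12t^b+O(|t|^{b+1}),\\
e_0^\top T_t^{-1}u=(-t)^a+O(|t|^{a+1}).
\end{gathered}
\end{equation}
Geometrically, the columns of $T_t$ are the vertices of a simplex, and each slides along a line. The facets then miss prescribed points only at order $t^b$.

\begin{lem}\label{lem:cycle}
There is $\eta_0>0$, depending only on $a$ and $b$, with the following property. Let $T$ have unit diagonal and $\|T-I\|\leqq\eta_0$. Suppose that $\tau\in\R$ and $0\leqq\varepsilon\leqq1$ satisfy
\begin{align}
\tfrac14|T_{lk}|&\leqq c_k(T)+\varepsilon\qquad(k-l\neq0,1,2),\label{con1}\\
0&\leqq r_l(T)+\varepsilon\qquad(\text{all }l),\label{con2}\\
\left|e_0^\top T^{-1}(\tfrac12u+\tau z)\right|&\leqq r_0(T)+\varepsilon.\label{con3}
\end{align}
Then $\tau=O(\varepsilon^{a/b})$.
\end{lem}

\begin{proof}
Put $\eta=\|T-I\|$, $t=-T_{01}$ and $E=T-T_t$. Then $|t|\leqq\eta$, the diagonal of $E$ is zero, and $E_{01}=0$. We have $T^{-1}-T_t^{-1}=-E+O(\eta\|E\|)$. By (\ref{curve}),
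\begin{equation}\label{lin}
\begin{split}
c_k(T)&=\sum_l\Omega_{lk}E_{lk},\\
r_l(T)&=-\tfrac12t^b-\sum_k\Omega_{lk}E_{lk}+O\bigl(\eta(t^b+\|E\|)\bigr).
\end{split}
\end{equation}

Consider the linear forms $E_{lk}$ $(k-l\neq0,1,2)$, $\sum_l\Omega_{lk}E_{lk}$ and $\sum_k\Omega_{lk}E_{lk}$. If they all vanish, then $E_{l,l+1}=-E_{l,l+2}=E_{l+1,l+2}$ for every $l$, and $E_{01}=0$ gives $E=O$. Hence $\|E\|$ is bounded by a constant times their largest absolute value. Put $m=\sum_k|c_k(T)|+\sum_l|r_l(T)|$. For small $\eta_0$, (\ref{con1}) and (\ref{lin}) yield
\[
\|E\|=O(m+\varepsilon+t^b).
\]

By (\ref{con1}) and (\ref{con2}), every $c_k(T)$ and $r_l(T)$ is at least $-\varepsilon$. When all the equations (\ref{lin}) are added, the terms linear in $E$ cancel. Thus
\[
m\leqq\sum_kc_k(T)+\sum_lr_l(T)+4H\varepsilon
\leqq-\tfrac H2t^b+O\bigl(\eta(m+t^b)\bigr)+O(\varepsilon).
\]
Since $b$ is even, it follows for small $\eta_0$ that $m$, $t^b$ and $\|E\|$ are $O(\varepsilon)$. Then (\ref{curve}) gives $e_0^\top T^{-1}u=O(\varepsilon^{a/b})$. As $e_0^\top T^{-1}z$ is close to $H^{-1/2}$, the assertion follows from (\ref{con3}).
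\end{proof}

\section{Proof of Main Theorem}

\begin{proof}[Proof of Theorem \ref{thm:main} (1)]
If $\gamma=1$, then $D$ is unique and $\kappa=2$. By compactness $\|XY-D\|^2=O(K(XY))$ on $\Theta$, so (\ref{standard}) holds.

Assume $\gamma<1$. Define the smooth convex function
\[
\Lambda(v_1,v_2)=\E\left[\log\int_\Theta\exp\bigl(-v_1K(XY)+v_2\langle\Xi,XY-D\rangle\bigr)\varphi(\theta)\d\theta\right].
\]
The matrix $n^{-1/2}\sum_i(W_i-C)$ has the same distribution as $\Xi$. The predictive density is the ratio of the marginal likelihoods of $n+1$ and $n$ observations. Hence (\ref{ratio}) gives the exact formula
\begin{equation}\label{diff}
\E[G]=G_\infty-\Lambda(n+1,\sqrt{n+1})+\Lambda(n,\sqrt n).
\end{equation}

Fix $v_1,v_2>0$ and let the real number $s$ tend to infinity. The exponent in the definition of $\Lambda(sv_1,\sqrt s\,v_2)$ has the maximum
\[
sv_1\,\psi\left(\frac{v_2\Xi}{v_1\sqrt s}\right),
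\]
and its Lipschitz constant in $\theta$ is $O(s(1+\|\Xi\|))$. The logarithm of the integral is at most this maximum. Integrating only over a cube of side $1/(s(1+\|\Xi\|))$ that contains a maximizer, we see that the difference is $O(\log s+\log(1+\|\Xi\|))$. Since $\gamma<1$, Lemma \ref{lem:psi} and dominated convergence give
\begin{equation}\label{limit}
\Lambda_s(v_1,v_2):=s^{\gamma-1}\Lambda(sv_1,\sqrt s\,v_2)\longrightarrow\mu\,v_1^{1-2\gamma}v_2^{2\gamma}.
\end{equation}

When convex functions converge on an open set to a differentiable function, their subgradients converge to its gradient \cite[Theorem 24.5]{Rockafellar}. Therefore
\[
s^\gamma\frac{\d}{\d s}\Lambda(s,\sqrt s)
=\left(\frac{\partial\Lambda_s}{\partial v_1}+\frac12\frac{\partial\Lambda_s}{\partial v_2}\right)(1,1)
\longrightarrow(1-2\gamma)\mu+\gamma\mu=(1-\gamma)\mu .
\]
Integrating over $n\leqq s\leqq n+1$ and using (\ref{diff}) completes the proof.
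\end{proof}

For part (2), we construct a true matrix of rank $H+1$ whose smallest positive singular value is double. Its nearest matrices of rank $H$ form a circle. We arrange that this circle meets $\cM_H$ at one point only, with order of contact $b/a$.

\begin{proof}[Proof of Theorem \ref{thm:main} (2)]
\leavevmode

\noindent(Step 1) The end points.

A positive matrix of full column rank has the minimal positive factorization $C(I+\eta J)^{-1}\cdot(I+\eta J)$ for small $\eta>0$. For $C=I_2+J$ and $H=1$, the set $\cO$ is a single positive matrix, so Lemma \ref{lem:EY} gives $\gamma=1$. For $C=I_3+J$ and $H=2$, the three matrices $C-\frac12(e_i-e_j)(e_i-e_j)^\top$ with $i<j$ belong to $\cO$. They also belong to $\cM_2$, since each is non-negative and has two equal columns. Hence $\gamma=1/2$.

Any rational number in $(1/2,1)$ can be written as $b/(2b-a)$ with $2\leqq a<b$ and $b$ even. It remains to obtain $\kappa=2b/a$. We use the notation of Lemma \ref{lem:cycle}.

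\medskip\noindent(Step 2) The true matrix.

Let $\delta>0$ be small, as specified in Step 3. Let $P$ be the matrix with the following rows.
\begin{itemize}
\item[(P1)] $(\Omega e_k\pm\frac14e_l)^\top$, for all $k,l$ with $k-l\neq0,1,2$ and both signs.
\item[(P2)] The rows of $I+\delta J$.
\end{itemize}
Let $Q$ be the matrix with the following columns.
\begin{itemize}
\item[(Q1)] $\Omega^\top e_l$, for all $l$.
\item[(Q2)] The two vectors $\Omega^\top e_0\pm\frac12u$.
\item[(Q3)] The columns of $I+\delta J$.
\end{itemize}
The vectors (P1), (Q1) and (Q2) vanish at the coordinates $k$, $l$ and $0$, respectively. All other entries of $P$ and $Q$ are positive. Let $h$ be the row vector equal to $\pm1$ at the two columns (Q2), with matching signs, and to $0$ at the other columns.

In $\R^{H+1}=\R^H\times\R$, put $\hat\one=(\one,0)$. Let $\Pi_0$ be the orthogonal projection onto the plane spanned by $(z,0)$ and $(0,1)$. For large $\sigma$, there are vectors $f_1,\ldots,f_{H+1}$ and $g_1,\ldots,g_{H+1}$ such that
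\[
\sigma(2I-\Pi_0)=(P,0)^\top(P,0)+2\sum_if_if_i^\top
=\begin{pmatrix}Q\\h\end{pmatrix}\begin{pmatrix}Q\\h\end{pmatrix}^{\!\top}+2\sum_ig_ig_i^\top .
\]
Let $\hat P$ be $(P,0)$ with the additional rows $(\rho\hat\one\pm f_i)^\top$. Let $\hat Q$ be $\binom Qh$ with the additional columns $\rho\hat\one\pm g_i$. We take $\rho$ so large that the first $H$ coordinates of the additional vectors are positive, and we enlarge it once more in Step 5. The true matrix is
\[
C=\hat P\hat Q .
\]

By construction,
\[
\hat P^\top\hat P=\hat Q\hat Q^\top=\Sigma:=\sigma(2I-\Pi_0)+2(H+1)\rho^2\,\hat\one\hat\one^\top .
\]
Thus $C=(\hat P\Sigma^{-1/2})\Sigma(\Sigma^{-1/2}\hat Q)$ has rank $H+1$, and its positive singular values are the eigenvalues of $\Sigma$. By (\ref{kernel}), the smallest eigenvalue is $\sigma$, and its eigenspace is the image of $\Pi_0$. Hence $\cO$ consists of the matrices
\[
D_\alpha=\hat P(I-w_\alpha w_\alpha^\top)\hat Q,\qquad
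w_\alpha=(-z\sin\alpha,\ \cos\alpha),\qquad|\alpha|\leqq\pi/2,
\]
and $\|D_\alpha-D_0\|=\sqrt2\,\sigma|\sin\alpha|$.

The matrix $D_0$ is the product of the first $H$ columns of $\hat P$ and the first $H$ rows of $\hat Q$. It belongs to $\cM_H$, so it is a best approximation. By Lemma \ref{lem:EY},
\begin{equation}\label{Kdist}
K(Z)\asymp\dist(Z,\cO)^2\qquad\text{for }Z\in\cM_H\text{ near }\cO .
\end{equation}
If the additional rows and columns are deleted from $D_\alpha$, what remains is $PQ_\alpha$, where
\[
Q_\alpha=(I-zz^\top\sin^2\alpha)Q+\tau zh,\qquad\tau=\sin\alpha\cos\alpha .
\]
By (\ref{kernel}), the columns (Q1) of $Q_\alpha$ do not depend on $\alpha$, and its columns (Q2) are $\Omega^\top e_0\pm(\frac12u+\tau z)$.

\medskip\noindent(Step 3) Uniqueness, and $\kappa\leqq2b/a$.

Let $X,Y\geqq O$ and $\varepsilon=\|XY-D_\alpha\|\leqq\delta$. Let $X_0$ consist of the rows of $X$ indexed by (P2), and let $Y_0$ consist of the columns of $Y$ indexed by (Q3). Then
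\[
X_0Y_0=I-zz^\top\sin^2\alpha+O(\delta),
\]
with a constant depending only on $H$. The $(0,2)$ entry of this matrix is non-negative and $z_0z_2=1/H$. Hence $\alpha^2=O(\delta)$ and $X_0Y_0=I+O(\delta)$.

By Lemma \ref{lem:id}, we can fix $\delta$, depending only on $a$ and $b$, so that the following holds after the terms are permuted and rescaled. The matrix $T=(I+\delta J)^{-1}X_0$ has unit diagonal, $\|T-I\|\leqq\eta_0$, $\|Y_0-I\|\leqq1/2$, and $|\alpha|\leqq\pi/4$.

Let $X_P$ and $Y_Q$ be the parts of $X$ and $Y$ indexed by the rows of $P$ and the columns of $Q$. From $X_0Y_Q=(I+\delta J)Q_\alpha+O(\varepsilon)$ we get
\[
Y_Q=T^{-1}Q_\alpha+O(\varepsilon).
\]
Consequently $X_PY_Q=PQ_\alpha+O(\varepsilon)=PTY_Q+O(\varepsilon)$. Restricting this to the columns (Q3) and inverting $Y_0$, we get
\[
X_P=PT+O(\varepsilon).
\]
Since $X_P$ and $Y_Q$ are non-negative, (P1), (Q1) and (Q2) give (\ref{con1}), (\ref{con2}) and (\ref{con3}) with $O(\varepsilon)$ in place of $\varepsilon$. For small $\varepsilon$, Lemma \ref{lem:cycle} yields $\alpha=O(\varepsilon^{a/b})$. Thus
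\[
\|Z-D_0\|=O\bigl(\dist(Z,\cO)^{a/b}\bigr)\qquad\text{for }Z\in\cM_H\text{ near }\cO .
\]
In particular $\cM_H\cap\cO=\{D_0\}$, so the best approximation is unique. By (\ref{Kdist}), $\kappa\leqq2b/a$.

\medskip\noindent(Step 4) $\kappa\geqq2b/a$.

For small $\alpha$, the first $H$ rows of $I-w_\alpha w_\alpha^\top$ are a basis of its row space. Expanding all rows in this basis gives a factorization $D_\alpha=X_\alpha Y_\alpha$ of inner dimension $H$ that is continuous in $\alpha$. It extends $PQ_\alpha$, and its additional rows and columns are positive.

For small $t>0$, choose the small $\alpha$ for which $e_0^\top T_t^{-1}(\frac12u+\tau z)=0$. By (\ref{curve}), $|\alpha|\asymp t^a$. Consider the factorization
\[
D_\alpha=(X_\alpha T_t)(T_t^{-1}Y_\alpha).
\]
The entries that are positive at $t=0$ stay positive. The other entries of the first factor are $c_k(T_t)\pm\frac14(T_t)_{lk}=0$. The other entries of the second factor are $r_l(T_t)=O(t^b)$. Replacing the negative entries by zero gives $Z_t\in\cM_H$ with $Z_t=D_\alpha+O(t^b)$. Then $\|Z_t-D_0\|\asymp t^a$, while $K(Z_t)=O(t^{2b})$ by (\ref{Kdist}). Hence $\kappa=2b/a$ and $\gamma=b/(2b-a)$.

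\medskip\noindent(Step 5) A positive factorization with $H+1$ terms.

Put $x=e_3+\eta(e_2-e_1)$ with small $\eta>0$. Since $\omega_{\pm1}=\omega_{\pm2}=1$, the vector $x$ is orthogonal to every row of $P$ and column of $Q$ that vanishes at the coordinate $3$. Hence
\[
Px\geqq0,\qquad x^\top Q\geqq0,\qquad x^\top\Omega x=-2\eta^2 .
\]
By the last equality, there are numbers $t_k$ such that
\[
t_{l+1}-t_{l+2}+x_l(\Omega x)_l=-2\eta^2/H\qquad(\text{all }l).
\]
For $\beta>0$, put
\[
T=I+\varepsilon\bigl(S\,\diag(t_k)+\beta J\bigr),\qquad T'=T^{-1}(I-\varepsilon xx^\top).
\]
We differentiate at $\varepsilon=0$ those entries of $PT$ and $T'Q$ that vanish there. For (P1), (Q1) and (Q2), the derivatives are
\[
\beta\left(H\pm\tfrac14\right),\qquad\frac{2\eta^2}H-\beta H,\qquad\frac{2\eta^2}H-\beta H\mp\beta ,
\]
respectively. For the last one we used $x_0=0$ and $2a>2$. Thus $PT>O$ and $T'Q>O$ if first $\beta$ and then $\varepsilon$ are chosen small and positive. We now add a small positive multiple of $\one$ to $x$, keeping $T$ fixed. This preserves $T'Q>O$ and gives $Px>0$ and $x^\top Q>0$. Then $T_1=(T,x)$ and $T_2=\binom{T'}{\varepsilon x^\top}$ satisfy
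\[
T_1T_2=I,\qquad PT_1>O,\qquad T_2Q>O .
\]

Since $\R^{H+1}$ is the direct sum of the image of $T_2$ and the kernel of $T_1$, there are vectors $y,y'$ with $T_1y=0$, $y'^\top T_2=0$ and $y'^\top y=1$. We scale them so that $T_2Q+yh>O$, and put
\[
A=\hat P\begin{pmatrix}T_1\\y'^\top\end{pmatrix},\qquad B=(T_2,y)\,\hat Q .
\]
Then $AB=C$. The rows of $A$ are those of $PT_1$ and rows of the form $\rho\one^\top T_1+O(1)$. The columns of $B$ are those of $T_2Q+yh$ and columns of the form $\rho T_2\one+O(1)$. Summing over (P2) and (Q3) shows that $\one^\top T_1>0$ and $T_2\one>0$. Hence $A$ and $B$ are positive for large $\rho$. The factorization is minimal because $\mathrm{rank}\,C=H+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
(1) The function $\Psi(C)=\max_{Z\in\cM_H}\{\langle C,Z\rangle-\frac12\|Z\|^2\}$ is semialgebraic, so it is smooth outside an algebraic hypersurface \cite{BCR}. For small $\xi$,
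\[
\psi(\xi)=\Psi(C+\xi)-\Psi(C)-\langle\xi,D\rangle .
\]
Since $\psi\geqq0=\psi(0)$, smoothness at $C$ implies $\psi(\xi)=O(\|\xi\|^2)$. By Lemma \ref{lem:psi}, $\gamma=1$.

For any $C$, choose a factorization of $D$ with entries less than $L$, in which at least one of the two vectors of each term is non-zero. Rescaling the terms gives an $H$-dimensional manifold in $\Theta$ on which $K=0$. Its $\varepsilon$-neighborhood in $\Theta$ has volume at least a constant times $\varepsilon^{d-H}$, and $K=O(\varepsilon)$ there. Hence $\lambda\leqq d-H$.

(2) Index the coordinates from $1$, and put $Y_*=(I_H,\one)$. Let the first $H$ rows of $C$ form a matrix close to $Y_*$. Let the other rows be $\eta c_i$, where each $c_i$ is close to $(1,0,\ldots,0)$ and $\eta>0$ is small. The positive matrices of this form that have rank $H+1$ and avoid the hypersurface in (1) make up a non-empty open set.

Such a $C$ is close to $\binom{Y_*}{O}\in\cM_H$, and so is $D$. We apply Lemma \ref{lem:id} to the upper left $H\times H$ block. It shows that, in every factorization of $D$, the factor $Y$ is close to $Y_*$ after a permutation and a rescaling. We work in a neighborhood of one such factorization.

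Fix $Y$, with rows $y_k$, and fix $i>H$. Consider $\frac12\|\eta c_i-xY\|^2$ as a function of the row vector $x\geqq0$. At $\hat x=(\hat x_i,0,\ldots,0)$, where $\hat x_i=\eta\langle c_i,y_1\rangle/\|y_1\|^2>0$, its first partial derivative is zero and the others are close to $\eta/2$. Its Hessian $YY^\top$ is positive definite. Replacing the last $M-H$ rows of $X$ by these minimizers cannot make $K$ negative. Therefore, for some $c>0$,
\[
K(XY)\geqq c\sum_{i>H}\Bigl((x_{i1}-\hat x_i)^2+\sum_{k\geqq2}x_{ik}\Bigr).
\]
By Fubini's theorem, the set $\{K\leqq\varepsilon\}$ has volume $O(\varepsilon^{(M-H)(H-1/2)})$ in this neighborhood. Finitely many such neighborhoods cover the zeros of $K$ in $\Theta$, which proves the bound. The last assertion follows by letting $M\to\infty$ and then $H\to\infty$.
\end{proof}

\section{Discussion}

We consider other statistical quantities, the example in the Introduction, the role of non-negativity, and open problems.

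\subsection{Marginal Likelihood and Maximum Likelihood}

Assume $\gamma<1$, and let $F$ be the minus log marginal likelihood. By (\ref{ratio}) and (\ref{limit}),
\[
\E\Bigl[F+\sum_{i=1}^n\log q(W_i)\Bigr]=nG_\infty-\mu n^{1-\gamma}+o(n^{1-\gamma}).
\]
Thus the leading correction is a negative power term instead of the usual penalty $\lambda\log n$.

The same constant $\mu$ governs ordinary NMF. Let $\hat Z$ be the maximum likelihood estimate of $XY$, whose generalization error is $G_{\rm ML}=G_\infty+K(\hat Z)$. The function
\[
v\longmapsto n^\gamma\,\E\Bigl[\max_\theta\bigl\{\langle\Xi/\sqrt n,XY-D\rangle-vK(XY)\bigr\}\Bigr]
\]
is convex and has the subgradient $-n^\gamma\E[K(\hat Z)]$ at $v=1$. By Lemma \ref{lem:psi}, it converges to $\mu v^{1-2\gamma}$ for $v>0$. Hence
\[
\E[G_{\rm ML}]=G_\infty+\frac{(2\gamma-1)\mu}{n^\gamma}+o\left(\frac1{n^\gamma}\right).
\]
For $1/2<\gamma<1$, the two methods approach the same limit from opposite sides. The Bayesian error can be less than $G_\infty$ because the predictive distribution is a mixture and does not belong to the model.

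\subsection{A Small Example}

\begin{prop}
Formula $(\ref{example})$ holds.
\end{prop}

\begin{proof}
We have $C=I+J+(e_1-e_2)(e_1-e_2)^\top$, with eigenvalues $5,3,1,1$. Thus $\cO$ consists of the matrices $D_\alpha=C-ww^\top$, where
\[
w=\frac{\cos\alpha}{\sqrt2}(0,0,1,-1)^\top+\frac{\sin\alpha}2(1,1,-1,-1)^\top,\qquad|\alpha|\leqq\frac\pi2 .
\]
The $(1,2)$ and $(2,1)$ entries of $D_\alpha$ are $-\frac14\sin^2\alpha$.

A matrix $Z$ of rank three near $D_0$ belongs to $\cM_3$ if and only if $Z_{12},Z_{21}\geqq0$. Indeed, let $Z^{ij}$ be its $2\times2$ blocks. Then $(Z^{11})^{-1}Z^{12}$ is close to $J/3$, and the Schur complement of $Z^{11}$ has rank one and is close to $5J/6$. Block elimination therefore gives a non-negative factorization. In particular, $D_0$ is the unique best approximation and $G_\infty=1/2$.

Write $Z\in\cM_3$ near $D_0$ as $D_\alpha+V$ with $\|V\|=\dist(Z,\cO)$, and put $\Pi=I-ww^\top$. Then $K(Z)=\frac12\|V\|^2-w^\top Vw$. Since $Z$ is singular and $D_\alpha$ has eigenvalues at least $1$ on $w^\perp$, the Schur complement formula gives
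\[
w^\top Vw\leqq\|\Pi Vw\|\,\|\Pi V^\top w\|+O(\|V\|^3).
\]
Hence, as $Z\to D_0$,
\[
K(Z)\geqq\tfrac12\|\Pi V\Pi\|^2-O(\|V\|^3)\geqq\tfrac12(V_{12}^2+V_{21}^2)-o(\|V\|^2).
\]
Here $V_{12},V_{21}\geqq\frac14\sin^2\alpha$, and $K(Z)\asymp\|V\|^2$ by Lemma \ref{lem:EY}. Thus $K(Z)\geqq(1-o(1))\alpha^4/16$. This value is attained asymptotically by adding to $D_\alpha$ the multiple of $\Pi(e_1e_2^\top+e_2e_1^\top)\Pi$ that cancels its two negative entries.

Moreover, $Z-D_0=\alpha D_0'+O(\sqrt{K(Z)})$, where the derivative $D_0'$ of $D_\alpha$ at $0$ has norm $\sqrt2$. The error term does not affect $\psi_0$, since $t\sqrt K\leqq\eta K+t^2/\eta$ for every $\eta>0$. Therefore $\kappa=4$, $\gamma=2/3$, and
\[
\psi_0(\Xi)=\max_{\alpha\in\R}\left(\sqrt2\,g\alpha-\frac{\alpha^4}{16}\right)=\frac34\,2^{4/3}|g|^{4/3},
\]
where $g$ is standard normal. From $\E|g|^{4/3}=2^{2/3}\Gamma(7/6)/\sqrt\pi$, we get $\mu=3\Gamma(7/6)/\sqrt\pi$.
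\end{proof}

\subsection{Comparison with Reduced Rank Regression}

If the entries of $X$ and $Y$ range over $[-L,L]$, we obtain the matrix form of reduced rank regression \cite{Aoyagi}. The proof of Theorem \ref{thm:main} (1) applies to it as well. For $H<\mathrm{rank}\,C$, Lemma \ref{lem:EY} gives $\gamma=1$ if $\sigma_H>\sigma_{H+1}$, and $\gamma=1/2$ otherwise. For $H\geqq\mathrm{rank}\,C$, the true distribution is realizable and $\gamma=1$. Thus all the intermediate exponents are caused by non-negativity.

The two models differ most when $\mathrm{rank}\,C\leqq H<H_0$, because then only reduced rank regression can realize the true distribution. The gap between the two ranks is illustrated in \cite{HW} by the matrix
\[
C_4=\begin{pmatrix}1&1&0&0\\1&0&1&0\\0&1&0&1\\0&0&1&1\end{pmatrix},
\]
which has rank $3$ and non-negative rank $4$ \cite{Cohen}. With its help, all exponents can be obtained in this range too, if zero entries are allowed.

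\begin{prop}
Every rational number in $[1/2,1]$ is the learning exponent of some $(C',H')$, where $C'$ has rank $H'$ and non-negative rank $H'+1$.
\end{prop}

\begin{proof}
Take $(C,H)$ from Theorem \ref{thm:main} (2), and let $G_\infty$ and $K$ refer to it. Put $C'=\diag(C,\rho C_4)$ and $H'=H+4$, with $\rho$ large. Both ranks are additive over diagonal blocks, so they are as stated.

Let $Z'=\sum_{k=1}^{H'}Z_k$ be a sum of non-negative terms of rank at most one, with $\frac12\|Z'-C'\|^2\leqq G_\infty+1$. We denote blocks by superscripts, and put $m=\|Z'^{12}\|^2+\|Z'^{21}\|^2$. The matrix $C_4$ has positive distance from the matrices of non-negative rank at most three. Hence there are four terms with $\|Z_k^{22}\|\geqq c\rho$, where $c>0$ does not depend on $\rho$. For these terms, non-negativity gives
\[
\|Z_k^{11}\|=\frac{\|Z_k^{12}\|\,\|Z_k^{21}\|}{\|Z_k^{22}\|}\leqq\frac m{2c\rho}.
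\]
The upper left blocks of the other $H$ terms sum to a matrix $Z\in\cM_H$ with $Z'^{11}=Z+O(m/\rho)$. For large $\rho$, it follows that
\[
\tfrac12\|Z'-C'\|^2-G_\infty\geqq K(Z)+\tfrac14m+\tfrac12\|Z'^{22}-\rho C_4\|^2 .
\]
Thus the best approximations of $C'$ are the matrices $\diag(D,\rho C_4)$, where $D$ is a best approximation of $C$. If $D$ is unique, the inequality and $\kappa\geqq2$ show that $\kappa$ does not increase. The matrices $\diag(Z,\rho C_4)$ show that it does not decrease.
\end{proof}

\subsection{Future Study}

Our construction needs an inner dimension that grows with the denominator of $\gamma$. For $H=1$ and positive $C$, the Perron--Frobenius theorem and Lemma \ref{lem:EY} give $\gamma=1$. We have not determined the set of exponents for any fixed $H\geqq2$, and we do not know whether it is finite.

We also used the normal distribution, both in the exact formula (\ref{diff}) and in the singular value decomposition. For a realizable positive true matrix, Poisson and exponential noise give the same RLCT as normal noise \cite{HW}. When $H<H_0$, the best approximation itself depends on the divergence, so those models require a separate analysis.

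\section{Conclusion}

We derived the leading term of the Bayesian learning curve of Gaussian NMF for every true matrix and every inner dimension. The possible exponents are exactly the rational numbers in $[1/2,1]$, and all of them occur when the model lacks a single component. Exponents below one are confined to a set of measure zero. In the typical case the exponent is one, but the coefficient can be nearly twice the regular value.

\end{document}
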